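# Limits of Inference Attacks in Vertical Federated Learning: A Sharp Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction phase of vertical federated logistic regression is studied, in which the confidence scores give the active party $m$ independent linear equations in the $d$ private features of the passive party. Rassouli, Varasteh and Gündüz computed the error of two linear attacks, and improved on them with nonlinear attacks based on the Chebyshev center. We determine how far any attack can go when the features are independent and log-concave. For every model and every attack, the root mean square errors of the features, each divided by the feature's standard deviation, are shown to sum to at least $d-m$. Equality is possible for all $d$ and $m$. Hence, while the best linear attack leaves a fraction $1-m/d$ of the standardized variance unexplained, no attack leaves less than $(1-m/d)^2$, and this value is attained whenever $d-m$ divides $d$. For arbitrary variances, a guarantee on the mean square error is obtained that can be computed before training and is optimal within a factor of $9/8$. Finally, the result is applied to noisy confidence scores. In particular, for a scalar log-concave signal in independent log-concave noise, nonlinear estimation improves on linear estimation by at most a factor of 2, and this factor is sharp.

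## I. Introduction

Federated learning [2] lets several parties train a model without pooling their data. In vertical federated learning (VFL), the parties hold different features of the same samples. An *active party*, such as a bank, owns the labels and receives the confidence scores of the model. A *passive party* contributes additional features, which it wishes to keep private. Since the scores depend on these features, the active party, also called the *adversary*, can try to reconstruct them.

For logistic regression, an equation solving attack was given in [3], and a gradient inversion attack in [4]. Rassouli, Varasteh and Gündüz [1] exploited the fact that the features lie in $[0,1]$. They compared the blind guess $\hat{\mathbf X}_{\rm half}$, its linear refinement $\hat{\mathbf X}_{\rm half^*}$, and a relaxed Chebyshev center $\hat{\mathbf X}_{\rm RCC2}$, and proved that their mean square errors (MSE) satisfy
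$$
\mathrm{MSE}(\hat{\mathbf X}_{\rm RCC2})\le \mathrm{MSE}(\hat{\mathbf X}_{\rm half^*})\le \mathrm{MSE}(\hat{\mathbf X}_{\rm half}). \tag{1}
$$
They also gave lower bounds that the passive party can evaluate before training [1, Theorem 2]. These bounds cover two linear attacks, and the later analysis in [5] also concerns specific attacks. Thus, the passive party does not know how far the chain (1) extends to the left. This question is the subject of this paper, whose contributions, for independent log-concave features, are as follows.

- Theorem 1 gives a sharp lower bound for all attacks, including those that know the distribution of the features and have unlimited computation. For features with mean $\frac12$ and a common variance, it completes (1) by
$$
\mathrm{MSE}(\hat{\mathbf X})\ \ge\ \frac{\mathrm{MSE}(\hat{\mathbf X}_{\rm half^*})^2}{\mathrm{MSE}(\hat{\mathbf X}_{\rm half})}\qquad\text{for every attack }\hat{\mathbf X}. \tag{2}
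$$
In decibels, no attack gains more over $\hat{\mathbf X}_{\rm half^*}$ than the latter gains over the blind guess.
- Theorem 2 gives a guarantee for arbitrary variances, along with models and attacks that match it within a factor of $9/8$, and exactly in many cases. In particular, the constant in (2) is optimal.
- The bound is extended to correlated features that are linear mixtures of independent factors, and to confidence scores protected by additive noise.

Lower bounds on an adversary's error that are estimated from samples are developed in [6]. The results closest to ours come from estimation theory. In oversampled quantization, and in estimation under uniform noise, the error of linear reconstruction decays as the inverse of the redundancy, while that of consistent reconstruction decays as its inverse square [7]–[9]. Theorem 1 gives a converse of this type with the optimal constant, for every matrix, in every dimension, and for all log-concave laws.

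The Bayesian Cramér–Rao bound for log-concave priors in [10] requires a channel of finite Fisher information, which is not the case here. In [11], linear estimates of one functional are shown to be optimal up to a constant factor under log-concave noise. The usual entropy argument, combined with the sharp entropy bound for log-concave laws [12], [13], does apply to our problem, and Remark 1 compares it with Theorem 1. To the best of our knowledge, Theorem 1 is new even for $d=2$.

The paper is organized as follows. Sections II and III describe the model and the problem, and Section IV collects the preliminaries. The main results are proved in Section V. Noisy confidence scores are treated in Section VI, and Section VII concludes the paper.

**Notation.** Vectors and matrices are in bold, and $[d]\triangleq\{1,\dots,d\}$. The pseudoinverse and the null space of $\mathbf A$ are $\mathbf A^+$ and $\mathrm{Null}(\mathbf A)$. The all-one vector is $\mathbf 1$, and the indicator of an event is $\mathbb 1\{\cdot\}$. We write $\mathrm{mmse}(X|Z)\triangleq\mathbb E[(X-\mathbb E[X|Z])^2]$.

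## II. System Model

The model is that of [1]. For each sample, the active party holds the features $\mathbf Y$, and the passive party holds $\mathbf X=(X_1,\dots,X_d)^T$. A trained model with $k$ classes reveals
$$
\mathbf c=\mathrm{softmax}(\mathbf W_{act}\mathbf Y+\mathbf W_{pas}\mathbf X+\mathbf b)
$$
to the active party. In the *white-box* setting, the adversary knows all the parameters. The ratios $\ln(c_{j+1}/c_j)$ are differences of consecutive logits, so observing $\mathbf c$ is equivalent to observing $\mathbf{AX}$, where the rows of $\mathbf A$ are the differences of consecutive rows of $\mathbf W_{pas}$. Every $(k-1)\times d$ matrix arises in this way. Define
$$
m\triangleq\mathrm{rank}(\mathbf A)\le k-1,\qquad n\triangleq d-m .
$$

Unless stated otherwise, $X_1,\dots,X_d$ are independent and have log-concave densities, with variances $\sigma_1^2,\dots,\sigma_d^2$. They need not be identically distributed. Examples are the uniform, truncated Gaussian and truncated exponential laws, and the beta laws with both parameters at least 1. The lower bounds do not require the support to lie in $[0,1]$.

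We take $\mathbf X$ to be independent of $\mathbf Y$, of the training data, and of the other samples. If instead $\mathbf X$ is a function of $\mathbf Y$ plus an independent residual of the above kind, the results apply to the residual.

## III. Problem Statement

An *attack* is any estimate $\hat{\mathbf X}$ formed from $\mathbf{AX}$ and from randomness independent of $\mathbf X$. It may depend on $\mathbf A$ and on the law of $\mathbf X$. Its error per feature, and the normalized version of this error, are
$$
\mathrm{MSE}(\hat{\mathbf X})\triangleq\frac1d\sum_{i=1}^d\mathbb E[(X_i-\hat X_i)^2],\qquad
\mathrm{NMSE}(\hat{\mathbf X})\triangleq\frac1d\sum_{i=1}^d\frac{\mathbb E[(X_i-\hat X_i)^2]}{\sigma_i^2}.
$$

Let $\mathcal S\triangleq\{\mathbf x:\mathbf{Ax}=\mathbf{AX}\}$ and $\mathcal{S_F}\triangleq\mathcal S\cap[0,1]^d$. In (1), $\hat{\mathbf X}_{\rm half}=\frac12\mathbf 1$, while $\hat{\mathbf X}_{\rm half^*}$ and $\hat{\mathbf X}_{\rm RCC2}$ are the projections of this point onto $\mathcal S$ and $\mathcal{S_F}$, respectively. The error of $\hat{\mathbf X}_{\rm half^*}$ is $(\mathbf I-\mathbf A^+\mathbf A)(\mathbf X-\frac12\mathbf 1)$. Hence, for features with mean $\frac12$ and variance $\sigma^2$,
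$$
\mathrm{MSE}(\hat{\mathbf X}_{\rm half})=\sigma^2,\qquad \mathrm{MSE}(\hat{\mathbf X}_{\rm half^*})=\frac nd\,\sigma^2. \tag{3}
$$
The same calculation on standardized features shows that the best affine attack always has $\mathrm{NMSE}=n/d$.

The conditional mean $\mathbb E[\mathbf X|\mathbf{AX}]$ minimizes the errors of all the features simultaneously. The problem is therefore to bound from below the numbers
$$
\rho_i\triangleq\frac{\sqrt{\mathrm{mmse}(X_i|\mathbf{AX})}}{\sigma_i}\in[0,1],\qquad i\in[d].
$$
Such bounds remain valid in the black-box setting and after any processing of the scores, since the adversary then has less information.

## IV. Preliminaries

A density $e^{-V}$ on a Euclidean space is called *regular* if $V$ is twice continuously differentiable and $c\mathbf I\preceq\nabla^2V\preceq C\mathbf I$ for some $0<c\le C<\infty$. Regularity is preserved by products, by invertible affine maps, and by conditioning on some of the coordinates.

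It is also preserved by taking marginals, and hence by surjective linear maps. Indeed, if $e^{-W(\mathbf y)}=\int e^{-V(\mathbf y,\mathbf z)}d\mathbf z$, then
$$
\nabla^2W=\mathbb E[\nabla_{\mathbf y}^2V\,|\,\mathbf y]-\mathrm{Cov}(\nabla_{\mathbf y}V\,|\,\mathbf y)\preceq C\mathbf I .
$$
The bound $\nabla^2W\succeq c\mathbf I$ follows by applying to $e^{-V+c\|\mathbf y\|^2/2}$ Prékopa's theorem, which states that marginals of log-concave functions are log-concave [14], [15].

Every log-concave density on $\mathbb R$ is a limit of regular ones, both weakly and in all moments. To see this, convolve it with a Gaussian of variance $\epsilon$, which gives $0\le V''\le1/\epsilon$. Then multiply by $e^{-\epsilon x^2/2}$, normalize, and let $\epsilon\to0$.

We use Hoeffding's covariance identity in the following form. Let $X$ be a regular random variable with independent copies $\xi_1,\xi_2$. If $\phi$ has polynomial growth and $w$ has a bounded continuous derivative, then
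$$
\mathrm{Cov}(\phi(X),w(X))=\int w'(s)\,\mathbb E\big[(\phi(\xi_2)-\phi(\xi_1))\mathbb 1\{\xi_1\le s<\xi_2\}\big]\,ds. \tag{4}
$$
We also use Chebyshev's association inequality, i.e., two nondecreasing functions of the same random variable have a nonnegative covariance.

Finally, let $X$ have a regular density $f=e^{-V}$ with mean 0 and variance 1. Define
$$
\tau(t)\triangleq\frac1{f(t)}\int_t^\infty xf(x)\,dx,\qquad
h(t)\triangleq\frac1{f(t)}\int_t^\infty(\tau(x)-1)f(x)\,dx,\qquad
\kappa\triangleq\frac h\tau .
$$
The positive function $\tau$ is the Stein kernel of $X$ [16], and $f\tau$ is the zero-bias density [17]. The function $h$ results from applying the same construction to $\tau-1$ in place of $x$. We have $\mathbb E[\tau(X)]=1$ and
$$
(f\tau)'(t)=-tf(t),\qquad (fh)'=f\,(1-\tau). \tag{5}
$$
Replacing $X$ with $-X$ replaces $\tau(t),h(t),\kappa(t)$ with $\tau(-t),-h(-t),-\kappa(-t)$. This operation is referred to as *reflection*.

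## V. White-Box Setting

The proof divides the $n$ unresolved dimensions among the $d$ features, and shows that the share of feature $i$ is at most $\rho_i$. The latter is a statement about one feature in additive noise. It rests on an inequality for $\tau$ and $h$ at three points, with which we start.

### A. Properties of a single feature

In this subsection and the next, $X$ is regular with mean 0 and variance 1.

**Lemma 1.** *The following statements hold.*

1. *We have $1/C\le\tau\le1/c$, and $h$ has at most linear growth.*
2. *We have $h'\le1$.*
3. *If $\kappa(t)\ge0$, then $\kappa(t)\tau'(x)\le1$ for all $x\ge t$. If $\kappa(t)\le0$, the same inequality holds for all $x\le t$.*

*Proof.* Define
$$
Q(t)\triangleq\Pr\{X>t\},\quad \eta\triangleq\frac fQ,\quad a(t)\triangleq\mathbb E[X|X>t]>0,\quad r(t)\triangleq a(t)-t,\quad v(t)\triangleq\mathrm{Var}(X|X>t).
$$
We first recall some standard properties of these functions (see, e.g., [18]). Since $f(t)=\int_t^\infty V'f\ge V'(t)Q(t)$, we have $V'\le\eta$. Hence $\eta'=\eta(\eta-V')\ge0$, and $r(t)=\int_t^\infty\exp(-\int_t^x\eta)\,dx\le1/\eta(t)$. Thus,
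$$
V'\le\eta,\qquad \eta r\le1,\qquad r'=\eta r-1\in[-1,0]. \tag{6}
$$
Differentiation gives $(Qv)'=-fr^2$, so that $v(t)=\mathbb E[r(X)^2|X>t]$ and $\mathbb E[r(X)^2]=1$. As $r$ is nonincreasing, it follows that $v\le1$.

Next, we have $f\tau=Qa$ and $\int_t^\infty f\tau=\mathbb E[X(X-t)\mathbb 1\{X>t\}]=Q(v+ar)$. Therefore,
$$
\tau=\frac a\eta,\qquad \kappa=r-\frac{1-v}a\le r. \tag{7}
$$

To prove statement 1, note that $f(t)=\mathrm{Cov}(V'(X),\mathbb 1\{X>t\})$ and $f(t)\tau(t)=\mathrm{Cov}(X,\mathbb 1\{X>t\})$. Since $V'(x)-cx$ and $Cx-V'(x)$ are nondecreasing, we get $c\tau\le1\le C\tau$. By (6) and (7), $\kappa(t)\le r(0)+|t|$, and reflection gives a similar lower bound. Hence $h=\kappa\tau$ grows at most linearly.

For statement 2, (5) gives $h'=1-\tau(1-\kappa V')$. At points where $V'\ge0$, (6) and (7) yield $\kappa V'\le r\eta\le1$. At the other points, $\kappa V'\le1$ follows by reflection.

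For statement 3, we claim that $\Gamma\triangleq1-\kappa r\ge0$. From (5), (7) and $t=a-r$, we have
$$
\kappa'=\frac{1-\tau+t\kappa}{\tau}=\frac\Gamma\tau+\eta\kappa-1,
$$
and consequently,
$$
\Gamma'=-\frac r\tau\,\Gamma+r+\kappa-2\eta r\kappa .
$$
Wherever $\Gamma<0$, we have $\kappa>0$, and then (6) and (7) give $\Gamma'>r-\kappa\ge0$. Hence, if $\Gamma(t_0)<0$, then $\Gamma(t)\le\Gamma(t_0)$ for all $t\le t_0$.

On the other hand, for $t<0$,
$$
\kappa(t)=\frac{\int_{-\infty}^t(1-\tau(x))f(x)\,dx}{\int_{-\infty}^t|x|f(x)\,dx}\le\frac1{|t|},\qquad r(t)=|t|+a(t),
$$
and $a(t)\to0$ as $t\to-\infty$. Thus $\liminf_{t\to-\infty}\Gamma(t)\ge0$, so no such $t_0$ exists, and the claim is proved.

Finally, (5)–(7) give $\tau'(x)=\tau(x)V'(x)-x\le a(x)-x=r(x)$. If $\kappa(t)\ge0$ and $x\ge t$, then
$$
\kappa(t)\tau'(x)\le\kappa(t)r(x)\le\kappa(t)r(t)\le1 .
$$
The case $\kappa(t)\le0$ follows by reflection. ∎

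For three points $x_1,x_2,x_3$, write $\tau_j,h_j,\kappa_j$ for the values of $\tau,h,\kappa$ at $x_j$, and define
$$
S(x_1;x_2,x_3)\triangleq\tau_3(x_2-x_1)+\tau_2(x_3-x_1)-h_3(\tau_2-\tau_1)-h_2(\tau_3-\tau_1).
$$

**Lemma 2.** *We have $S\ge0$ if $x_1\le\min\{x_2,x_3\}$, and $S\le0$ if $x_1\ge\max\{x_2,x_3\}$.*

*Proof.* We first show that for $s\le t$,
$$
\kappa(s)\big(\tau(t)-\tau(s)\big)\le t-s,\qquad \kappa(t)\big(\tau(t)-\tau(s)\big)\le t-s. \tag{8}
$$
Reflection exchanges these two inequalities and reverses the sign of the increment of $\tau$, so we may assume that $\tau(t)\ge\tau(s)$. The first inequality is trivial if $\kappa(s)\le0$, and otherwise it follows by integrating statement 3 of Lemma 1. If $\kappa(t)\le\kappa(s)$, the second inequality follows from the first. If $\kappa(t)>\kappa(s)$, statement 2 of Lemma 1 gives
$$
t-s\ge\kappa(t)\tau(t)-\kappa(s)\tau(s)\ge\kappa(t)\big(\tau(t)-\tau(s)\big).
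$$
This proves (8).

Since reflection reverses the sign of $S$, and $S$ is symmetric in $x_2,x_3$, it suffices to consider $x_1\le x_2\le x_3$. Let $\Delta_j\triangleq x_j-x_1$ and $\delta_j\triangleq\tau_j-\tau_1$. By (8), we have $\Delta_j\ge\kappa_j\delta_j$ for $j=2,3$. The following three cases cover all possibilities.

*Case 1: $\tau_3\le\tau_2$.* We have the identity
$$
S=\tau_2(\Delta_2-\kappa_2\delta_2)+\tau_3(\Delta_3-\kappa_3\delta_3)+(\tau_2-\tau_3)\big[(x_3-x_2)-(h_3-h_2)\big].
$$
The first two terms are nonnegative, and so is the last one since $h'\le1$.

*Case 2: $\tau_3\ge\tau_2$ and $\kappa_3\ge\kappa_2$.* Every term is nonnegative in the identity
$$
S=\tau_3(\Delta_2-\kappa_2\delta_2)+\tau_2(\Delta_3-\kappa_3\delta_3)+\tau_1(\tau_3-\tau_2)(\kappa_3-\kappa_2).
$$

*Case 3: $\kappa_3\le\kappa_2$.* Write
$$
S=\tau_3(\Delta_2-\kappa_3\delta_2)+\tau_2(\Delta_3-\kappa_2\delta_3).
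$$
Adding (8) over $[x_1,x_2]$ and $[x_2,x_3]$, with the factor $\kappa_2$ in both, shows that the second term is nonnegative. It remains to show that $\kappa_3\delta_2\le\Delta_2$. If $\delta_2\ge0$, then $\kappa_3\delta_2\le\kappa_2\delta_2\le\Delta_2$. If $\delta_2<0\le\kappa_3$, the inequality is trivial. If $\kappa_3<0$, it follows by integrating statement 3 of Lemma 1, with $t=x_3$, over $[x_1,x_2]$. ∎

### B. One feature in additive noise

**Proposition 1.** *Let $U$ be a regular random variable independent of $X$, and let $Z=X+U$. Then,*
$$
\mathbb E\big[(X-\mathbb E[X|Z])\,V'(X)\big]\le\sqrt{\mathrm{mmse}(X|Z)}. \tag{9}
$$

A direct use of the Cauchy–Schwarz inequality would multiply the right-hand side by the square root of the Fisher information of $X$, which can be arbitrarily large. The proposition removes this factor.

*Proof.* Let $g$ and $p=f*g$ be the densities of $U$ and $Z$. Write $\bar\phi(z)\triangleq\mathbb E[\phi(X)|Z=z]$ and $\beta(z)\triangleq\mathbb E[X|Z=z]$, and let $\mathrm{Cov}_z$ denote the covariance given $Z=z$. The function $w_z(x)\triangleq(\ln g)'(z-x)$ is nondecreasing, with a bounded derivative. Differentiating under the integral sign gives
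$$
\bar\phi'(z)=\mathrm{Cov}_z(\phi(X),w_z(X)). \tag{10}
$$
In particular, $\beta'\ge0$. The logarithmic derivative of the conditional density of $X$ is $-V'-w_z$, so integration by parts gives $\mathrm{Cov}_z(X,V'(X)+w_z(X))=1$. Hence,
$$
1-\beta'(z)=\mathrm{Cov}_z(X,V'(X))\ge0, \tag{11}
$$
and the left-hand side of (9) equals $\mathbb E[1-\beta'(Z)]$. (The bounds $0\le\beta'\le1$ are a case of Efron's theorem [19].)

Convolving (5) with $g$ gives
$$
(p\bar\tau)'=-p\beta,\qquad (p\bar h)'=p\,(1-\bar\tau). \tag{12}
$$
Integrate the first identity against $\beta$. The boundary terms vanish because $\beta$ is Lipschitz, $\bar\tau$ is bounded and $p$ has Gaussian decay. We obtain $\mathbb E[\beta(Z)^2]=\mathbb E[\bar\tau(Z)\beta'(Z)]$. Since $\mathbb E[\bar\tau(Z)]=1$, it follows that
$$
\mathrm{mmse}(X|Z)=\mathbb E\big[\bar\tau(Z)\,(1-\beta'(Z))\big]. \tag{13}
$$

The main step is to show that for every $z$,
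$$
\bar h(z)\,\bar\tau'(z)\le\bar\tau(z)\,\beta'(z). \tag{14}
$$
Let $\xi_1,\xi_2,\xi_3$ be independent, each distributed as $X$ given $Z=z$. By (10) and (4), we have $\bar\tau\beta'-\bar h\bar\tau'=\int w_z'(s)I(s)\,ds$, where
$$
I(s)\triangleq\mathbb E\Big[\Big(\tau(\xi_3)(\xi_2-\xi_1)-h(\xi_3)\big(\tau(\xi_2)-\tau(\xi_1)\big)\Big)\mathbb 1\{\xi_1\le s<\xi_2\}\Big].
$$
On the event $\xi_3>s$, symmetrize in $\xi_2,\xi_3$. On the event $\xi_3\le s$, symmetrize in $\xi_1,\xi_3$. This gives
$$
\begin{aligned}
2I(s)={}&\mathbb E\big[S(\xi_1;\xi_2,\xi_3)\,\mathbb 1\{\xi_1\le s<\min(\xi_2,\xi_3)\}\big]\\
&-\mathbb E\big[S(\xi_2;\xi_1,\xi_3)\,\mathbb 1\{\max(\xi_1,\xi_3)\le s<\xi_2\}\big],
\end{aligned}
$$
which is nonnegative by Lemma 2. Since $w_z'\ge0$, (14) follows.

Now, for $R>0$,
$$
\int_{-R}^R\frac{p\,(1-\bar\tau)}{\bar\tau}
=\left[\frac{p\bar h}{\bar\tau}\right]_{-R}^{R}+\int_{-R}^R\frac{p\,\bar h\,\bar\tau'}{\bar\tau^2}
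\le\left[\frac{p\bar h}{\bar\tau}\right]_{-R}^{R}+\int_{-R}^R\frac{p\,\beta'}{\bar\tau},
$$
where the equality follows from (12), and the inequality from (14). The function $fh$ is bounded and vanishes at infinity, so $p\bar h=(fh)*g$ vanishes at infinity too. Since $\bar\tau\ge1/C$, letting $R\to\infty$ yields $\mathbb E[1/\bar\tau(Z)]-1\le\mathbb E[\beta'(Z)/\bar\tau(Z)]$, i.e.,
$$
\mathbb E\left[\frac{1-\beta'(Z)}{\bar\tau(Z)}\right]\le1. \tag{15}
$$
As $1-\beta'\ge0$, the Cauchy–Schwarz inequality together with (13) and (15) gives
$$
\big(\mathbb E[1-\beta'(Z)]\big)^2\le\mathbb E\big[\bar\tau(Z)(1-\beta'(Z))\big]\;\mathbb E\left[\frac{1-\beta'(Z)}{\bar\tau(Z)}\right]\le\mathrm{mmse}(X|Z).\qquad∎
$$

### C. A lower bound for all attacks

**Theorem 1.** *Let the features be independent and log-concave, and let $\mathbf A$ have rank $m$. Every attack satisfies*
$$
\sum_{i=1}^d\frac{\sqrt{\mathbb E[(X_i-\hat X_i)^2]}}{\sigma_i}\ \ge\ d-m. \tag{16}
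$$
*Consequently,*
$$
\mathrm{NMSE}(\hat{\mathbf X})\ge\Big(1-\frac md\Big)^2, \tag{17}
$$
*and (2) holds for features with mean $\frac12$ and a common variance.*

*Proof.* Inequality (17) follows from (16) by the Cauchy–Schwarz inequality, and (2) then follows from (3). It remains to prove that $\sum_i\rho_i\ge n$. The cases $m=0$ and $m=d$ are trivial.

We first reduce to regular features. Bounded continuous functions are dense in $L^2$ of the law of $\mathbf{AX}$, so
$$
\mathrm{mmse}(X_i|\mathbf{AX})=\inf_\psi\mathbb E[(X_i-\psi(\mathbf{AX}))^2],
$$
where the infimum is over such functions. Along the approximation in Section IV, each of these expectations converges, and so do the variances. Hence $\rho_i$ is at least the limit superior of its values along the approximation, and it suffices to treat regular densities $e^{-V_i}$. By shifting and scaling the features, and absorbing the scales into $\mathbf A$, we may assume that they have mean 0 and variance 1. By deleting redundant rows, we may assume that $\mathbf A$ is $m\times d$.

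Define the share of feature $i$ as
$$
\alpha_i\triangleq\mathbb E\big[(X_i-\mathbb E[X_i|\mathbf{AX}])\,V_i'(X_i)\big].
$$
Let $V(\mathbf x)=\sum_iV_i(x_i)$, and let the columns of $\mathbf W$ be an orthonormal basis of $\mathrm{Null}(\mathbf A)$. Given $\mathbf{AX}$, we have $\mathbf X=\mathbf x_0+\mathbf W\boldsymbol\zeta$, where $\mathbf x_0$ is fixed and $\boldsymbol\zeta\in\mathbb R^n$ has a density proportional to $e^{-V(\mathbf x_0+\mathbf W\boldsymbol\zeta)}$. Integration by parts in each of the $n$ coordinates of $\boldsymbol\zeta$ gives
$$
\mathbb E\big[(\boldsymbol\zeta-\mathbb E[\boldsymbol\zeta|\mathbf{AX}])^T\mathbf W^T\nabla V(\mathbf X)\,\big|\,\mathbf{AX}\big]=n .
$$
Taking the expectation, we obtain
$$
\sum_{i=1}^d\alpha_i=n. \tag{18}
$$

It now suffices to show that $\alpha_i\le\rho_i$. Let $\mathbf a_j$ be the $j$-th column of $\mathbf A$. If $\mathbf a_i=\mathbf 0$, then $\alpha_i=\rho_i=1$. If the other columns do not span $\mathbb R^m$, then $X_i$ is a linear function of $\mathbf{AX}$, and $\alpha_i=\rho_i=0$.

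In the remaining case, multiply $\mathbf A$ on the left by an invertible matrix so that $\mathbf a_i=(1,0,\dots,0)^T$. The vector $\sum_{j\ne i}\mathbf a_jX_j$ has a regular density on $\mathbb R^m$ and is independent of $X_i$. Denote its first entry by $U$ and its other entries, if any, by $\mathbf U'$. The observation is $(X_i+U,\mathbf U')$. Given $\mathbf U'$, the variable $U$ is regular and independent of $X_i$. Therefore,
$$
\alpha_i\le\mathbb E\left[\sqrt{\mathbb E\big[(X_i-\mathbb E[X_i|\mathbf{AX}])^2\,\big|\,\mathbf U'\big]}\right]\le\rho_i,
$$
where the first inequality is Proposition 1 applied conditionally on $\mathbf U'$, and the second is Jensen's inequality. ∎

**Remark 1.** A log-concave variable of variance 1 has differential entropy at least 1 nat [12], [13]. For standardized features, the conditional entropy of the component of $\mathbf X$ in $\mathrm{Null}(\mathbf A)$, given $\mathbf{AX}$, is therefore at least $d-\frac m2\ln(2\pi e)$. With $\nu=n/d$, the Gaussian maximum entropy bound then gives
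$$
\mathrm{NMSE}\ge\nu\Big(\frac e{2\pi}\Big)^{1/\nu}.
$$
The bound $\nu^2$ in (17) is larger for every $\nu\in(0,1]$. As $\nu\to0$, the entropy bound is exponentially small. As $\nu\to1$, it tends to about $0.43$, whereas (17) shows that the best affine attack becomes optimal. For instance, with two classes and 20 features of mean $\frac12$ and equal variance, no attack improves on $\hat{\mathbf X}_{\rm half^*}$ by more than 5%.

**Remark 2.** Neither assumption in (16) can be dropped. Let the features be independent and uniform on $[0,\epsilon]\cup[1-\epsilon,1]$, and let $\mathbf A=(1,2,\dots,2^{d-1})$. For $\epsilon<2^{-d-1}$, rounding $\mathbf{AX}$ to an integer determines every feature within $\epsilon$. Hence, the left-hand side of (16) can tend to 0 without log-concavity.

Next, take the example of Theorem 2 below with $n=1$ and unit variances, and rotate it so that $\mathrm{Null}(\mathbf A)$ is a coordinate axis. The new features are uncorrelated and jointly log-concave, but $\sum_i\rho_i=1/\sqrt d<1$.

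Nevertheless, Theorem 1 gives a guarantee for correlated features that are generated by independent factors.

**Proposition 2.** *Let $\mathbf X=\boldsymbol\mu+\mathbf{GF}$, where $\mathbf G$ is a fixed matrix and the random vector $\mathbf F$ has any finite number of independent log-concave entries. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance matrix of $\mathbf X$. Every attack satisfies*
$$
\mathrm{MSE}(\hat{\mathbf X})\ge\frac1d\sum_{i>2m}\lambda_i .
$$

*Proof.* We may assume that the factors have unit variance. Let $\mathbf M$ be the covariance matrix of $\mathbb E[\mathbf F|\mathbf{AGF}]$, so that $\mathbf 0\preceq\mathbf M\preceq\mathbf I$. With $\rho_j$ now referring to the factors, Theorem 1 gives
$$
\mathrm{Tr}(\mathbf M)=\sum_j(1-\rho_j^2)\le2\sum_j(1-\rho_j)\le2m .
$$
The total error of the conditional mean is $\mathrm{Tr}(\mathbf G\mathbf G^T)-\mathrm{Tr}(\mathbf G^T\mathbf G\mathbf M)$. By Von Neumann's trace inequality, the last trace is at most $\sum_{i\le2m}\lambda_i$. ∎

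Theorem 2 of [1] implies the bound $\frac1d\sum_{i>m}\lambda_i$ for its two linear attacks. In this model, the same bound thus holds against all attacks once the rank is doubled.

### D. Tightness

We return to independent features. Assume that $0<m<d$, and let $\theta>0$ be the unique number such that
$$
t_i\triangleq\min\Big\{1,\frac\theta{\sigma_i^2}\Big\}\quad\text{satisfy}\quad\sum_{i=1}^dt_i=n .
$$
Define
$$
D\triangleq\frac1d\sum_{i=1}^d\sigma_i^2t_i^2 .
$$
This quantity depends only on the variances and on $m$, and it decreases with $m$. When $k\le d$, the passive party can therefore evaluate it before training by setting $m=k-1$.

**Theorem 2.** *Fix $\sigma_1,\dots,\sigma_d>0$ and $0<m<d$.*

1. *For all independent log-concave features with these standard deviations and all $\mathbf A$ of rank $m$, every attack has $\mathrm{MSE}\ge D$.*
2. *There exist such features, a matrix of rank $m$ and an attack for which (16) holds with equality and $\mathrm{MSE}\le\frac98D$.*
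3. *In statement 2, $\mathrm{MSE}=D$ can be achieved if $[d]$ can be partitioned into $n$ sets on each of which the $t_i$ sum to 1. This holds when $n=1$, and when the variances are equal and $n$ divides $d$. In the latter case, (17) is an equality.*

*Proof.* For every $i$, we have
$$
\sigma_i^2\rho_i^2\ge\sigma_i^2t_i^2+2\sigma_i^2t_i(\rho_i-t_i)\ge\sigma_i^2t_i^2+2\theta(\rho_i-t_i).
$$
The second inequality is an equality if $t_i<1$. If $t_i=1$, it follows from $\sigma_i^2\le\theta$ and $\rho_i\le1$. Summing over $i$ and using Theorem 1 proves statement 1.

For the construction, let $X_i=\sigma_iE_i$, where the $E_i$ are independent standard exponential variables. Partition $[d]$ into $n$ nonempty blocks. For $i$ in a block $\mathcal B$, set
$$
u_i\triangleq\frac{\sigma_i^{-2}}{\sum_{j\in\mathcal B}\sigma_j^{-2}} .
$$
Choose $\mathbf A$ so that its null space is spanned by the $n$ vectors $(\sigma_iu_i\mathbb 1\{i\in\mathcal B\})_{i\in[d]}$, one for each block.

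The variable $T_{\mathcal B}\triangleq\min_{i\in\mathcal B}E_i/u_i$ is standard exponential, because the $u_i$ sum to 1 on $\mathcal B$. The numbers $E_i-u_iT_{\mathcal B}$ do not change when a vector of $\mathrm{Null}(\mathbf A)$ is added to $\mathbf X$, so the adversary can compute them. Consider the attack
$$
\hat X_i\triangleq\sigma_i\,(E_i-u_iT_{\mathcal B}+u_i),\qquad i\in\mathcal B. \tag{19}
$$
Its error is $\sigma_iu_i(T_{\mathcal B}-1)$, with root mean square $\sigma_iu_i$. Each block thus contributes exactly 1 to the left-hand side of (16), which gives equality. The total squared error on $\mathcal B$ has mean $1/\sum_{i\in\mathcal B}\sigma_i^{-2}$.

It remains to choose the blocks. Each index with $t_i=1$ forms its own block, with error $\sigma_i^2=\sigma_i^2t_i^2$. The remaining weights $t_i=\theta/\sigma_i^2<1$ sum to an integer $n'\ge1$, and their contribution to $dD$ is $\theta n'$. Divide these indices into $n'$ groups so that the group weights $L_1,\dots,L_{n'}$ minimize $\sum_jL_j^2$.

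The heaviest group has weight $L_{\max}\ge1$. It therefore has at least two indices, one of which has weight at most $L_{\max}/2$. Moving this index to the lightest group cannot decrease $\sum_jL_j^2$, which implies $L_{\max}-L_{\min}\le L_{\max}/2$. Hence, with $\ell=L_{\min}$, all the groups are nonempty and $L_j\in[\ell,2\ell]$. As in Kantorovich's inequality, we average $L_j+2\ell^2/L_j\le3\ell$ over $j$ to get
$$
\frac1{n'}\sum_{j=1}^{n'}\frac1{L_j}\le\frac{3\ell-1}{2\ell^2}\le\frac98 .
$$
The total error on these groups is $\sum_j\theta/L_j\le\frac98\theta n'$, which proves statement 2. Under the condition of statement 3, all the $L_j$ equal 1, and $\mathrm{MSE}=D$. ∎

**Remark 3.** The same ratios are approached by features in $[0,1]$ with mean $\frac12$. Condition each $E_i$ on $E_i\le R$, let $\mu_R$ and $s_R$ be its resulting mean and standard deviation, and set
$$
X_i=\frac12+\epsilon\sigma_i\,\frac{E_i-\mu_R}{s_R},
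$$
with $\epsilon$ small enough that $X_i\in[0,1]$. These features are log-concave with standard deviations $\epsilon\sigma_i$. The corresponding version of (19) has error $\epsilon\sigma_iu_i(T_{\mathcal B}-1)/s_R$, and both $s_R$ and $\mathbb E[(T_{\mathcal B}-1)^2]$ tend to 1 as $R\to\infty$. In particular, whenever $n$ divides $d$, the right-hand side of (2) cannot be multiplied by any constant greater than 1.

The attacks of [1] can themselves reach the square law up to a constant. This is the consistent reconstruction effect of [7]–[9].

**Proposition 3.** *Let $d=nq$ with an integer $q\ge2$, and let the features be independent and uniform on $[0,1]$. Let $\mathrm{Null}(\mathbf A)$ be spanned by the indicator vectors of $n$ disjoint blocks of size $q$. Then $\mathrm{NMSE}(\hat{\mathbf X}_{\rm half^*})=1/q$, while every attack with values in $\mathcal{S_F}$, including $\hat{\mathbf X}_{\rm RCC2}$, satisfies*
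$$
\frac6{(q+1)(q+2)}\le\mathrm{NMSE}\le\frac{24}{(q+1)(q+2)} .
$$
*The Chebyshev center of $\mathcal{S_F}$ attains the lower value.*

*Proof.* The first claim is (3). Given $\mathbf{AX}$, the vector $\mathbf X$ is uniform on $\mathcal{S_F}$, which is a product of $n$ segments. In block $\mathcal B$, the unknown common shift ranges over an interval of length
$$
\Lambda=1-\max_{i\in\mathcal B}X_i+\min_{i\in\mathcal B}X_i .
$$
A point of this interval has conditional mean square error between $\Lambda^2/12$ and $\Lambda^2/3$. The lower value is attained at the midpoint, and the midpoints form the Chebyshev center by central symmetry. Finally, $\sigma_i^2=1/12$ and $\Lambda\sim\mathrm{Beta}(2,q-1)$, so that $\mathbb E[\Lambda^2]=6/((q+1)(q+2))$. ∎

## VI. Privacy-Preserving Scheme

In [1], noise is added to the logits, and its effect is calculated for the least squares attack. Theorem 1 bounds the effect of noise on every attack, since the noise variables can be regarded as further features.

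Assume that the noise is added to the $k-1$ logit differences, so that the adversary observes $\mathbf{AX}+\mathbf N$. The entries of $\mathbf N$ are log-concave, mutually independent and independent of $\mathbf X$. Let $\gamma_j\triangleq\mathrm{Var}((\mathbf{AX})_j)/\mathrm{Var}(N_j)$ be the signal-to-noise ratio of the $j$-th observation.

**Theorem 3.** *Every attack based on $\mathbf{AX}+\mathbf N$ satisfies*
$$
\sum_{i=1}^d\frac{\sqrt{\mathbb E[(X_i-\hat X_i)^2]}}{\sigma_i}\ge d-\sum_{j=1}^{k-1}\sqrt{\frac{\gamma_j}{1+\gamma_j}} . \tag{20}
$$
*Moreover, for independent log-concave random variables $X$ and $N$ with standard deviations $\sigma_X$ and $\sigma_N$,*
$$
\mathrm{mmse}(X|X+N)\ \ge\ \Big(\frac{\sigma_X\sigma_N}{\sigma_X+\sigma_N}\Big)^2\ \ge\ \frac12\cdot\frac{\sigma_X^2\sigma_N^2}{\sigma_X^2+\sigma_N^2}. \tag{21}
$$
*The first inequality in (21) is an equality when $X$ and $-N$ are exponential, and the second when $\sigma_X=\sigma_N$.*

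*Proof.* Apply Theorem 1 to the vector $(\mathbf X,\mathbf N)$ and the matrix $[\mathbf A\ \ \mathbf I]$, whose nullity is $d$. The best affine estimate of $N_j$ from the $j$-th observation has mean square error $\mathrm{Var}(N_j)\gamma_j/(1+\gamma_j)$. Using these estimates for the noise entries in (16) gives (20).

In the scalar case, the conditional means of $X$ and $N$ have opposite errors. Hence (16) reads
$$
\sqrt{\mathrm{mmse}(X|X+N)}\,\Big(\frac1{\sigma_X}+\frac1{\sigma_N}\Big)\ge1,
$$
which is the first inequality in (21). The second follows from $(\sigma_X+\sigma_N)^2\le2(\sigma_X^2+\sigma_N^2)$.

If $X$ and $-N$ are exponential, then $X=\max\{X+N,0\}+\min\{X,-N\}$. The first term is observed, and the second is exponential with standard deviation $\sigma_X\sigma_N/(\sigma_X+\sigma_N)$. Replacing the second term with its mean attains the bound. ∎

**Remark 4.** The last fraction in (21) is the error of the best affine estimate. Thus, for one feature, an analysis based on this estimate overstates the adversary's error by at most a factor of 2. However, it can greatly understate a small leakage. In the exponential example with a signal-to-noise ratio $\gamma\to0$, the best affine attack explains a fraction of about $\gamma$ of the variance, while the optimal attack explains about $2\sqrt\gamma$. The square roots in (20) are therefore necessary.

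## VII. Conclusions

In this paper, the limits of feature reconstruction from the confidence scores of a vertical federated logistic regression model are obtained for independent log-concave features. The relative root mean square errors of any attack sum to at least the nullity of the adversary's linear system, and exponential features attain this bound. As a result, nonlinear attacks, including those based on the Chebyshev center, can at best square the normalized error of the best linear attack. This gives the passive party a guarantee against all attacks that is available before training.

Two questions remain open. First, when the partition in statement 3 of Theorem 2 does not exist, the smallest possible MSE is determined only within a factor of $9/8$. For unit variances and $m\le d/2$, the total error is at least $d-2m+m^2/d$, while the construction gives $d-3m/2$. Second, although (16) fails for dependent features, we do not know whether (17) holds for all uncorrelated, jointly log-concave features.
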